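# One Private Neuron Protects a Deep Random Network Against Grey-box Extraction from Random Examples, Assuming Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A grey-box deployment publishes most of a model and withholds the rest. Experiments suggest that withholding one early layer protects as well as withholding everything. We prove a statement of this kind against all efficient attackers. The victim is a random normalized feedforward network with a sigmoidal activation, one output bit, width $d$, and depth at most a small power of $d$. The attacker receives exact labels on i.i.d. Gaussian inputs. Assume that learning with errors (LWE) in dimension $k$ is subexponentially hard at modulus $2^{k^\kappa}$ for some $\kappa\in(1/2,1)$. Then withholding *one neuron*, in *any* layer except the last $\operatorname{polylog}(d)$, makes the labels indistinguishable from coin flips, even given every other weight. If the neuron also lies beyond the first $O(\log(d/\eta))$ layers, the inputs may be arbitrary normalized data with Gaussian noise of relative size $\eta$. Conversely, withholding all of the last $O(\log d)$ layers leaves an efficient attacker an inverse-polynomial advantage. This locates the resilience transition within a polylogarithmic window.

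## 1. Introduction

The owner of a model can keep its weights secret, which prevents customization, or release them, which gives the model away. Grey-box deployment is a compromise in which only part of the model stays private. Its main threat is extraction: an attacker combines the public weights with labeled examples and builds a working copy (Zanella-Béguelin et al., 2021).

Huang et al. (2024a) asked for the smallest private set that resists extraction as well as full privatization. They observed that one early layer of Llama2-7B resists their fine-tuning attack, while a late layer does not. They explained this by a *transition layer* in an infinitely deep attention model, before which a generic replacement of the private layer collapses the output. That analysis concerns one kind of replica, and it does not limit other uses of the public weights. This leaves the following question:

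> *Can a small private set provably match full privatization against every efficient attack, and where must it be placed?*

We answer it for random normalized sigmoidal networks with one output bit and depth at most a small power of the width $d$. As in Huang et al., the attack set is i.i.d. The difficulty is that nothing in the victim is designed for security. Its weights are independent Gaussians, its labels are noiseless, and the attacker knows every layer before and after the private neuron.

We make three contributions. (1) Under a subexponential LWE assumption, we show that one private neuron followed by $\operatorname{polylog}(d)$ layers makes the labels of Gaussian inputs pseudorandom. For neurons that are not too close to the input, this extends to arbitrary slightly perturbed data. (2) We show unconditionally that every private set within the last $O(\log d)$ layers allows prediction with an inverse-polynomial advantage. (3) As a tool, we give an efficient conditional sampler for any computable function of a Gaussian vector whose local covariance is nearly deterministic at every scale.

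## 2. Preliminaries

### 2.1. Security Threat: Grey-box Extraction from Random Examples

**Victim network.** We call $\sigma:\mathbb R\to\mathbb R$ *sigmoidal* if it is odd, bounded, continuously differentiable and computable in polynomial time, and if $C_0^{-1}e^{-C_0t^2}\le\sigma'(t)\le C_0$ for some constant $C_0$. Examples are $\tanh$, $\operatorname{erf}$ and $\arctan$ with any fixed positive gain. Let $\Pi(u)=u/|u|$. The victim computes

$$h_0=\Pi(x),\qquad h_j=\Pi\big(\sigma(W_jh_{j-1})\big)\quad(1\le j\le L),\qquad f(x)=\operatorname{sign}\langle v,h_L\rangle. \tag{1}$$

All entries of $W_j\in\mathbb R^{d\times d}$ and $v\in\mathbb R^d$ are independent standard Gaussians. A *neuron of layer $j$* is a row of $W_j$. A *privatization set* $I$ is a set of neurons, possibly together with $v$. All other weights are public.

**Inputs.** Fix $\eta\in(0,1]$ and any distribution $\mathcal P$ on the sphere of radius $\sqrt d$, both independent of the weights. Inputs have the form

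$$x=\sqrt{1-\eta^2}\,x_0+\eta\zeta,\qquad x_0\sim\mathcal P,\quad \zeta\sim\mathcal N(0,I_d). \tag{2}$$

The case $\eta=1$ gives standard Gaussian inputs.

**Attacker.** The attacker is a randomized Boolean circuit. It receives the public weights and an *attack set* of i.i.d. examples $(x,f(x))$, and it may read as many examples and digits as its size allows. Polynomial-size attackers include every polynomial-time method of fine-tuning or distillation on this set.

### 2.2. Problem Formulation

We score a replica by its agreement with the victim. The recovery ratio of an attacker $\mathcal A$ is then

$$R_{\mathcal A}(I)=\Pr[\mathcal A\text{ predicts }f(x)\text{ on a fresh input }x],$$

where the probability includes the weights. Guessing achieves $1/2$ even under full privatization. We therefore seek the smallest $I$ such that $R_{\mathcal A}(I)\le 1/2+d^{-\omega(1)}$ for every polynomial-size $\mathcal A$.

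We prove a stronger property. The *real view* consists of the public weights and the attack set. The *ideal view* is the same, except that the labels are independent fair coins. The *advantage* of a circuit is the absolute difference of its acceptance probabilities on the two views.

**Hardness assumption.** Let $q=2^{\lceil k^\kappa\rceil}$, and let $\chi$ be the distribution on $\mathbb Z$ with weights proportional to $e^{-\pi j^2/k^2}$. The problem $\mathrm{LWE}_\kappa(k)$ has a secret $\mathbf c\sim\chi^k$. It asks to distinguish samples $(\mathbf b,\langle\mathbf b,\mathbf c\rangle+e\bmod q)$, with $\mathbf b$ uniform in $\mathbb Z_q^k$ and $e\sim\chi$, from uniform samples. This is the standard normal form of LWE (Regev, 2009; Applebaum et al., 2009).

**Assumption 1.** *There are $\kappa\in(1/2,1)$ and $\delta>0$ such that, for large $k$, no circuit of size $2^{k^\delta}$ solves $\mathrm{LWE}_\kappa(k)$ with advantage $k^{-2}$.*

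The best known attacks take time $\exp(\tilde\Theta(k^{1-\kappa}))$. Our proof needs $\kappa>1/2$, so hardness at polynomial modulus would not suffice.

## 3. Methodology

### 3.1. Resilience Transition Layer in Deep Random Networks

Resilience is governed by the number $m$ of layers that follow the private neuron.

**Theorem 1.** *Consider the network (1) with a sigmoidal activation and inputs (2). Let $1\le\ell\le L$ and $m=L-\ell$.*

*(1) Under Assumption 1, there are constants $c,C>0$ such that the following holds for large $d$. Suppose that $L\le d^c$, that $m\ge(\log d)^C$, and that either $\eta=1$ or $\ell\ge C\log(d/\eta)$. If $I$ contains a neuron of layer $\ell$, then no circuit of size $\exp(m^c)$ distinguishes the real and ideal views with advantage $\exp(-m^c)$. In particular, every polynomial-size attacker has*
$$R_{\mathcal A}(I)\le\tfrac12+d^{-\omega(1)}.$$

*(2) There is a constant $c_\sigma\in(0,1)$ such that the following holds unconditionally. If layers $1,\dots,\ell-1$ are public, then an attacker using $\operatorname{poly}(d,\ell,c_\sigma^{-m})$ time and examples has*
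$$R_{\mathcal A}(I)\ge\tfrac12+\tfrac1{13}c_\sigma^{\,m+1}.$$

**Remark 1:** The proof is in Appendix C. Under the hypotheses of statement (1), the smallest resilient set has exactly one neuron. Keeping $d$ of the $Ld^2+d$ weights private is as effective as keeping all of them private.

**Remark 2:** For Gaussian inputs, the two statements place the transition between $\log d$ and $(\log d)^C$ layers from the output. Statement (2) gives better-than-chance prediction, with a constant advantage when $m$ is constant. It does not give full recovery.

**Remark 3:** The theorem is asymptotic, and we have not optimized its exponents. It concerns an untrained network evaluated exactly. It makes no claim about attention layers, adaptively chosen queries, or attackers who observe the private neuron's activation.

### 3.2. Simulating the Attack Set from Lattice Samples

Statement (1) follows from an unconditional reduction.

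**Theorem 2.** *Fix a sigmoidal $\sigma$ and $\kappa\in(1/2,1)$. There are constants $c,C>0$ such that the following holds for large $d$. Let $L\le d^c$, let $I$ be one neuron of layer $\ell$, and put $m=L-\ell$. Suppose that $\eta=1$ or $\ell\ge C\log(d/\eta)$, and that $d\le S\le\exp(m^c)$. If a circuit of size $S$ distinguishes the real and ideal views with advantage $1/S$, then a circuit of size $S^C$ solves $\mathrm{LWE}_\kappa(k)$ with advantage $k^{-2}$, for some $k=\Theta(m^{1/\kappa})$.*

The proof is in Appendix B. The reduction must produce correctly labeled examples without knowing the private neuron. It does so in three steps.

**Combs.** An LWE sample can reveal the private pre-activation $t$ modulo a spacing $a$ of our choice. This confines $t$ to an arithmetic progression, which we call a *comb*. If the public layers assign the same label to every point of the comb, then the reduction knows the label.

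**Even coverage.** Such constant combs are exponentially rare, so using only them could bias the examples. However, the public layers label even exponentially close points almost independently. Averaged over $a$, the constant combs therefore cover almost all pairs $(x,t)$ equally.

**Steering.** The reduction must sample an input whose hidden state matches the LWE sample and whose comb is constant. Plain rejection sampling would take exponential time. We instead reveal the input from coarse to fine scales and steer the conditional means of the relevant quantities toward their targets. An exact importance weight removes the resulting bias, and we show that this weight is almost always at most $2$.

## 4. Conclusion

For the random networks studied here, and under Assumption 1, one neuron matches full privatization against every efficient attack on i.i.d. examples. The protection comes from the public layers after that neuron, and it is lost when there are only logarithmically many. Closing the polylogarithmic window and treating trained transformers remain open.

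## A. Related Work

### A.1. Grey-box Extraction and Defenses

Zanella-Béguelin et al. (2021) extract a private classification head placed on a public encoder. Zhang et al. (2024) break several partial shielding schemes experimentally. Huang et al. (2024a;b) introduce the transition layer and the smallest-set question studied here. Their theorems describe the rank of a replica's output, whereas Theorem 1 covers all efficient attackers in a different architecture. Cryptanalytic extraction (Carlini et al., 2020) uses chosen queries, which lie outside our threat model.

### A.2. Hardness of Learning Neural Networks

The closest lower bounds for random networks treat all weights as unknown. Das et al. (2019) prove statistical-query lower bounds for random sign networks. Agarwal et al. (2021) extend them to other activations, in the normalized architecture that we use. Daniely and Vardi (2020) treat all efficient algorithms, but let the input distribution depend on the weights.

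Cryptographic hardness under Gaussian inputs is known for periodic neurons (Song et al., 2021), for specially constructed networks (Chen et al., 2022), and for small perturbations of constructed networks (Daniely et al., 2023). Bogdanov et al. (2026) use lattice hardness in Gaussian layers for a different purpose, planting backdoors. In Theorem 1 the weights are i.i.d., the inputs are independent of them, and all but one neuron is revealed.

### A.3. Sources of the Techniques

The correlation map in Appendix B.2 is standard (Poole et al., 2016; Daniely et al., 2016), and Agarwal et al. (2021) quantify its decorrelating effect. Phase samples are a variable-spacing form of continuous LWE (Bruna et al., 2021), and we generate them as in Gupte et al. (2022). Lemma 7 is the lossy-matrix argument of Goldwasser et al. (2010), with short inner secrets as in Brakerski and Döttling (2020). The search-to-decision step follows Regev (2009).

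The weight identity in Lemma 4 goes back to Rosenbluth and Rosenbluth (1955); see also Andrieu et al. (2010). Our bound on that weight is related in spirit to martingale embeddings (Eldan et al., 2020).

## B. Proof of Theorem 2

### B.1. Model Overview

Implicit constants depend only on $\sigma$ and $\kappa$, and $d$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\sqrt d)}$. Put $\epsilon_0=d^{-1/4}$.

**Correlation map.** Rescaling $\sigma$ does not change the network, so assume $\mathbb E\sigma(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. For standard Gaussians $X,Y$ with correlation $u$, the Hermite expansion gives
$$\hat\sigma(u):=\mathbb E\sigma(X)\sigma(Y)=\sum_{j\text{ odd}}\sigma_j^2u^j,\qquad\sum_j\sigma_j^2=1.$$
Since $\sigma$ is not linear, $\nu:=1-\sigma_1^2>0$. Define $\Psi(s)=1-\hat\sigma(1-s)$ on $[0,2]$, write $\Psi^j$ for its iterates, and put $\Lambda=\|\sigma'\|_\infty^2\ge1$.

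The map $\Psi$ is increasing and satisfies $\Psi(s)\le\Lambda s$. It is concave on $[0,1]$, fixes $0$ and $1$, and satisfies $\Psi(s)\le s$ on $[1,2]$. Moreover, $\hat\sigma(u)\le(1-\nu)u+\nu u^3$ on $[0,1]$. Hence, for $s\in[0,1]$, $s'\in[0,2]$ and $z\ge1$,

$$\Psi(s)\ge s+\nu s(1-s),\qquad s/z\le s'\le zs\ \Longrightarrow\ \Psi(s)/z\le\Psi(s')\le z\Psi(s). \tag{3}$$

**Overwriting the private neuron.** Assume that the private neuron $w$ is the first row of $W_\ell$. Let $H_t(x)$ be the value of $h_L$ when the pre-activation $\langle w,h_{\ell-1}\rangle$ is overwritten by $t$. Put $f_t(x)=\operatorname{sign}\langle v,H_t(x)\rangle$. These functions use only public weights. Let $g$ be the map from $h_\ell$ to the label.

**Parameters.** Put $\gamma=(2e\Lambda)^{-m}$, and let $k$ be the least integer with $2^{k^\kappa}\ge\gamma^{-2}$. Set
$$n=\lceil5k\log_2k\rceil,\quad\alpha=\tfrac14\big(1-\tfrac1{2\kappa}\big),\quad\lambda=m^\alpha,\quad a_0=\frac1{\lambda\sqrt n},\quad T=\lceil\lambda/a_0\rceil,\quad p=L^3.$$
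Take $c=\min(\alpha,1/3000)$. Since $\sqrt n=m^{1-4\alpha+o(1)}$, we have

$$T+\lambda^2+\log d=o(m),\qquad S\le e^\lambda,\qquad n+2T\le p\le d^{1/1000}. \tag{4}$$

The bound $T=o(m)$ is where $\kappa>1/2$ is needed. By (3) and the hypothesis on $\eta$, with $C$ large enough,

$$1-1/d\le\Psi^{\ell-1}(\eta^2)\le\Psi^L(\eta^2)\le1,\qquad\eta\ge e^{-L}. \tag{5}$$

### B.2. The Public Layers Produce Independent Labels

**Lemma 1.** *Let $h,h'$ be unit vectors, let $s=\frac12|h-h'|^2$, and let $A=\sigma(Wh)$ and $A'=\sigma(Wh')$ for a fresh Gaussian matrix $W$. Then w.o.p.*
$$\tfrac12|\Pi A-\Pi A'|^2=(1+O(\epsilon_0))\Psi(s).$$
*If the first coordinates of $A,A'$ are overwritten by fixed values $\beta,\beta'$ in the range of $\sigma$, the same holds with $\Psi(s)+(\beta-\beta')^2/(2d)$ in place of $\Psi(s)$.*

*Proof.* The coordinates that are not overwritten are i.i.d. pairs $(\sigma(X),\sigma(Y))$ with $X-Y\sim\mathcal N(0,2s)$. The function $\sigma$ is bounded and Lipschitz, and $\Psi(s)\ge s/2$. Summing over these coordinates, Bernstein's inequality gives w.o.p.
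$$\sum(\sigma(X)-\sigma(Y))^2=(1+O(\epsilon_0))\,2d\Psi(s),\qquad\Big|\sum\big(\sigma(X)^2-\sigma(Y)^2\big)\Big|\le\epsilon_0d\sqrt s,$$
and $|A|^2,|A'|^2=(1+O(\epsilon_0))d$. It follows that
$$(|A|-|A'|)^2=O\big(\epsilon_0^2ds+(\beta-\beta')^2/d\big)=O(\epsilon_0)|A-A'|^2,$$
where the term in $\beta-\beta'$ is absent if nothing is overwritten. Now apply the identity

$$|\Pi A-\Pi A'|^2=\frac{|A-A'|^2-(|A|-|A'|)^2}{|A||A'|}.\qquad\square \tag{6}$$

Define the *gap* between unit vectors $h,h'$ as $1-|\langle h,h'\rangle|$.

**Lemma 2.** *There is $c_1>0$ with the following property. Fix $J\le4T$ unit vectors with pairwise gaps at least $e^{-c_1m}$, and feed them to $g$.*

*(a) W.o.p., all their pairwise inner products are $O(\epsilon_0)$ from the $\lceil m/2\rceil$-th layer of $g$ onward.*

*(b) Their labels are within total variation distance $e^{-c_1m}$ of uniform on $\{\pm1\}^J$.*

*Proof.* (a) Each layer is odd, so we may apply Lemma 1 to whichever of $(h,\pm h')$ has nonnegative inner product. By (3), one layer turns a gap $s$ into a gap of at least $(1-O(\epsilon_0))(s+\nu s(1-s))$.

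While $s\le1/2$, the gap grows by a factor of at least $1+\nu/4$. Afterwards, $1-s$ is replaced by at most $(1-\nu/2)(1-s)+O(\epsilon_0)$. So $O(c_1m+\log d)$ layers suffice, and this is at most $m/2$ for small $c_1$.

(b) The Gram matrix $G$ of the $J$ states is a Markov chain. Its next value has entries $U_{jj'}/\sqrt{U_{jj}U_{j'j'}}$, where
$$U=\frac1d\sum_{i=1}^d\sigma(G^{1/2}\zeta_i)\,\sigma(G^{1/2}\zeta_i)^\top,\qquad\zeta_i\sim\mathcal N(0,I_J).$$
Run chains $G,G'$ from two configurations satisfying the hypothesis, using the same $\zeta_i$. Let $\Delta$ be the largest absolute entry of $G-G'$.

By (a), in the second half of the layers both matrices have spectrum in $[1/2,3/2]$. Hence $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|\le J\Delta$. Each summand of an entry of $U-U'$ therefore has subgaussian norm $O(J\Delta)$.

The mean of such a summand is zero on the diagonal. Off the diagonal, the mean has absolute value at most $(1-\nu+o(1))\Delta$, because $\hat\sigma'(0)=1-\nu$. W.o.p., every entry of $U-U'$ is within $\epsilon_0J\Delta=o(\Delta)$ of its mean, and the diagonals of $U,U'$ are $1+o(1)$. Thus each of these layers multiplies $\Delta$ by at most $1-\nu/2$.

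Given the final Gram matrices, the two vectors of outputs $\langle v,h_L\rangle$ have laws $\mathcal N(0,G)$ and $\mathcal N(0,G')$. Their total variation distance is $O(\|G-G'\|_F)=O(J\Delta)$. After decreasing $c_1$, the two label distributions are within $e^{-c_1m}$.

Finally, obtain the second configuration from the first by independent uniform sign flips. Gaps are unchanged, and the new labels are exactly uniform because $g$ is odd. $\square$

### B.3. Constant Combs Give Even Coverage

For $a\in[a_0,2a_0]$ and $\phi\in[0,1)$, the *comb* is $\{a(\phi+j):-T\le j<T\}$. Its $2T$ elements, called *teeth*, lie in $[-4\lambda,4\lambda]$. For $y\in\{\pm1\}$, put
$$M(x,y,a,\phi)=4^T\,\mathbf 1[f_t(x)=y\text{ for every tooth }t].$$
Call $t,t'\in[-4\lambda,4\lambda]$ *separated* if $|t-t'|\ge e^{-c_1m/4}$. Distinct teeth of one comb are separated. The lower bound on $\sigma'$ and (4) show that separated points satisfy

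$$(\sigma(t)-\sigma(t'))^2/d\ge e^{-2c_1m/3}. \tag{7}$$

Call $x$ *good* if the vector $A$ of the $d-1$ public activations of layer $\ell$, before normalization, has $|A|^2\ge d/2$. An input independent of $W_\ell$ is good w.o.p. Below, averages over $a$ and $\phi$ are uniform.

**Lemma 3.** *Fix $W_1,\dots,W_\ell$, a good $x$, and $y$.*

*(a) For every $a,\phi$, we have $\mathbb E_gM=1\pm e^{-\Omega(m)}$.*

*(b) We have $\mathbb E_g\big|\mathbb E_{a,\phi}M-1\big|\le e^{-\Omega(m)}$.*

*(c) For every fixed $|t|<\lambda$,*
$$\mathbb E_g\big|\mathbb E_aM(x,y,a,t/a\bmod1)-2\cdot\mathbf 1[f_t(x)=y]\big|\le e^{-\Omega(m)}.$$

*Proof.* The squared sine of the angle between $(\beta,A)$ and $(\beta',A)$ is
$$\frac{(\beta-\beta')^2|A|^2}{(\beta^2+|A|^2)(\beta'^2+|A|^2)}=\Omega\big((\beta-\beta')^2/d\big).$$
The gap is at least half of this. By (7), Lemma 2 applies to any $J\le4T$ separated points. They all receive label $y$ with probability $2^{-J}\pm e^{-c_1m}$. Since $T=o(m)$, this proves (a).

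For (b), take two independent combs. Every tooth has density at most $1/a_0$. The $4T$ teeth therefore fail to be separated with probability $O(T^2e^{-c_1m/4}/a_0)=e^{-\Omega(m)}$. So $\bar M=\mathbb E_{a,\phi}M$ has second moment $1\pm e^{-\Omega(m)}$. Combine this with (a) and Cauchy–Schwarz.

For (c), let $\bar M$ be the average over $a$. The point $t$ is a tooth of every comb in this average. Every other tooth has the form $t+ja$ with $1\le|j|\le2T$, and each such variable has density at most $1/a_0$. Two independent spacings thus give $4T-1$ separated points, except with probability $e^{-\Omega(m)}$. Hence $\mathbb E_g\bar M^2=2\pm e^{-\Omega(m)}$.

The variable $\bar M$ vanishes unless $f_t(x)=y$, an event of probability $1/2$. Therefore
$$\mathbb E_g\big(\bar M-2\cdot\mathbf 1[f_t(x)=y]\big)^2=\mathbb E_g\bar M^2-4\,\mathbb E_g\bar M+2\le e^{-\Omega(m)}.\qquad\square$$

### B.4. Steering a Function of a Gaussian Vector

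This subsection does not use the network. Let $p$ be a large integer. Let $\Phi:\mathbb R^d\to\mathbb R^r$, with $r\le p$, be a possibly random function, independent of all variables drawn below. Fix $X_0\in\mathbb R^d$ and $s_0>0$, and set
$$\rho=p^{-26},\qquad N=p\rho^{-2},\qquad B=\rho^{-6},\qquad s_i=s_0(1-\rho^2)^i.$$
Each occurrence of $\zeta$ denotes a fresh standard Gaussian vector. Define
$$X_{i+1}=X_i+\rho\sqrt{s_i}\,\zeta\quad(0\le i<N),\qquad x=X_N+\sqrt{s_N}\,\zeta.$$
Given $X_i$, we have $x\sim\mathcal N(X_i,s_iI)$. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $\Phi(x)$ given $(\Phi,X_i)$.

For a random vector or matrix, $\|\cdot\|_p$ denotes the largest $L^p$ norm of an entry, taken over all randomness. We assume that there are deterministic diagonal matrices $D_0,\dots,D_N\succ0$ and $\Gamma$ such that, for all $i$:

- **(H0)** $D_{i+1}\preceq D_i\preceq(1+2\rho^2)D_{i+1}$.
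- **(H1)** $\|D_i^{-1/2}(\Phi(x)-\mu_i)\|_{2p}\le p$.
- **(H2)** $\|D_i^{-1/2}(\Sigma_i+\Gamma-D_i)D_i^{-1/2}\|_p\le\rho^3$.
- **(H3)** $\|D_0^{-1/2}\mu_0\|_p\le\rho^3$.

Write $\varphi_D$ for the density of $\mathcal N(0,D)$.

**Steering algorithm.** The input is a target $\xi\in\mathbb R^r$. Set $\hat\mu_0=0$ and $V_0=\varphi_{D_0}(\xi)$. For $i=0,\dots,N-1$:

1. Draw $B$ candidates $X^b=X_i+\rho\sqrt{s_i}\,\zeta$.
2. For each candidate, average $B$ evaluations of $\Phi(X^b+\sqrt{s_{i+1}}\,\zeta)$ to obtain $\hat\mu^b$. Put $V^b=\varphi_{D_{i+1}}(\xi-\hat\mu^b)$, and let $\bar V_{i+1}$ be the average of the $V^b$.
3. Select $b$ with probability proportional to $V^b$, and set $(X_{i+1},\hat\mu_{i+1},V_{i+1})=(X^b,\hat\mu^b,V^b)$.

Output $x=X_N+\sqrt{s_N}\,\zeta$ and the weight $\omega=\prod_{i<N}\bar V_{i+1}/V_i$.

We compare two laws on $\xi$ and the transcript. Under $Q$, we draw $\xi\sim\mathcal N(0,D_0)$ and run the algorithm. Under $P$, we select every candidate uniformly and draw $\xi\sim\mathcal N(\hat\mu_N,D_N)$ at the end. Under $P$, the path $(X_i)$ is the unsteered process above, so $x\sim\mathcal N(X_0,s_0I)$.

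**Lemma 4.** *For every $\Phi$, we have $dP/dQ=\omega$. Under (H0)–(H3), with $P$-probability at least $1-e^{-p}$, averaged over $\Phi$,*
$$\omega\le2\qquad\text{and}\qquad|D_N^{-1/2}(\xi-\Phi(x))|\le p^4.$$

*Proof.* The Gaussian vectors $\zeta$ have the same law in both experiments. The remaining density factors are $B^{-N}V_N$ under $P$ and $V_0\prod_iV_{i+1}/(B\bar V_{i+1})$ under $Q$. Their ratio is $\omega$. From now on we work under $P$.

*Moment bounds.* We use two standard facts, valid for $q'\ge2$.

- By symmetrization and Khintchine's inequality, an average of $B$ conditionally i.i.d. centered variables has $L^{q'}$ norm at most $2\sqrt{q'/B}$ times that of one term.
- The operator $\mathsf T_\rho\psi(z)=\mathbb E\psi(\rho z+\sqrt{1-\rho^2}\,\zeta)$ is a contraction from Gaussian $L^2$ to $L^{q'}$ when $\rho^2\le1/(q'-1)$ (O'Donnell, 2014, Chapter 11).

For centered $\psi$, the second fact gives

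$$\|\mathsf T_\rho\psi\|_{2p}\le\|\mathsf T_{\rho\sqrt{2p}}\psi\|_2\le\rho\sqrt{2p}\,\|\psi\|_2. \tag{8}$$

Fix a step $i$. Let $\mu^b$ be the true conditional mean at candidate $X^b$, and write
$$D=D_{i+1},\qquad E=D^{-1}D_i-I,\qquad u=D^{-1/2}(\xi-\mu_i),\qquad\Delta_b=D^{-1/2}(\hat\mu^b-\mu_i).$$
By (H0), $0\preceq E\preceq2\rho^2I$. Split $\Delta_b=\Delta_b^0+e_b$, where $\Delta_b^0=D^{-1/2}(\mu^b-\mu_i)$.

The averaging bound and (H1) give $\|e_b\|_{2p}=O(p^{3/2}\rho^3)$. Applying (8) to the coordinates of $\psi(z)=\Phi(X_i+\sqrt{s_i}\,z)-\mu_i$, and then (H1), gives $\|\Delta_b^0\|_{2p}=O(p^{3/2}\rho)$.

Given $(\Phi,X_i)$, the vectors $\Delta_b^0$ are i.i.d. and centered. By the law of total covariance, their covariance is
$$D^{-1/2}\big(\Sigma_i-\mathbb E[\Sigma_{i+1}\mid\Phi,X_i]\big)D^{-1/2}.$$
By (H2), this is within $O(\rho^3)$ of $E$ in $\|\cdot\|_p$. Let $\bar\Delta$ and $\hat E$ be the averages of $\Delta_b$ and $\Delta_b\Delta_b^\top$ over $b$. A second use of the averaging bound shows that $\|\bar\Delta\|_p$ and $\|\hat E-E\|_p$ are $O(p^2\rho^3)$.

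The same bound holds for $D^{-1/2}(\hat\mu_i-\mu_i)$, by the estimate on $e_b$ at the previous step, or by (H3) when $i=0$. Finally, write
$$\xi-\mu_i=(\xi-\hat\mu_N)+(\hat\mu_N-\mu_N)+(\mu_N-\Phi(x))+(\Phi(x)-\mu_i).$$
This gives $\|u\|_p=O(p)$. Its first three terms give $\|D_N^{-1/2}(\xi-\Phi(x))\|_p=O(p)$.

A variable exceeds $e^2$ times its $L^p$ norm with probability at most $e^{-2p}$, and there are $p^{O(1)}$ variables. So, with probability at least $1-e^{-p}$, the second conclusion holds and, at every step and for every $b$,
$$|u|\le p^4,\qquad|\Delta_b|\le p^4\rho,\qquad|\bar\Delta|,\ \|\hat E-E\|_{\rm op},\ |D^{-1/2}(\hat\mu_i-\mu_i)|\le p^4\rho^3.$$

*The weight.* Work on this event. With $z_b=\langle u,\Delta_b\rangle-\frac12|\Delta_b|^2$, we have
$$\frac{\bar V_{i+1}}{V_i}=\Big(\frac1B\sum_be^{z_b}\Big)\cdot\frac{\varphi_D(\xi-\mu_i)}{\varphi_{D_i}(\xi-\mu_i)}\cdot\frac{\varphi_{D_i}(\xi-\mu_i)}{\varphi_{D_i}(\xi-\hat\mu_i)}.$$
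Since $|z_b|\le2p^8\rho$, a second-order Taylor expansion bounds the first factor by
$$\exp\big(-\tfrac12\operatorname{tr}E+\tfrac12u^\top Eu+O(p^{24}\rho^3)\big).$$
The second factor equals
$$\det(I+E)^{1/2}\exp\big(-\tfrac12|u|^2+\tfrac12u^\top(I+E)^{-1}u\big)\le\exp\big(\tfrac12\operatorname{tr}E-\tfrac12u^\top Eu+\tfrac12|Eu|^2\big).$$
The third factor is $\exp(O(p^8\rho^3))$. The terms linear in $E$ cancel, so $\bar V_{i+1}/V_i\le\exp(O(p^{24}\rho^3))$. Multiplying over the $N$ steps gives $\omega\le\exp(O(p^{25}\rho))\le2$. $\square$

### B.5. The Network Can Be Steered

Let $\mathbf O$ be an independent $d\times n$ standard Gaussian matrix. Fix a comb and a point $x_0$, and take $X_0=\sqrt{1-\eta^2}\,x_0$ and $s_0=\eta^2$. Define
$$\Phi(x)=\Big(\mathbf O^\top h_{\ell-1}(x),\ \big(\langle v,H_t(x)\rangle\big)_{t\text{ a tooth}}\Big)\in\mathbb R^{n+2T}.$$
On the first $n$ coordinates, put $\Psi_j=\Psi^{\ell-1}$ and $\Gamma_{jj}=0$. On the tooth coordinates, put $\Psi_j=\Psi^L$ and $\Gamma_{jj}=p^{-12}$. Set
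$$(D_i)_{jj}=\Psi_j(s_i)/\Psi_j(s_0)+\Gamma_{jj}.$$

**Lemma 5.** *These choices satisfy (H0)–(H3).*

*Proof.* Condition (H0) follows from (3). For the others, write $\Phi_j(x)=\langle o_j,U_j(x)\rangle$. Here $U_j$ is a unit vector, and $o_j$ is a standard Gaussian vector independent of all the $U$'s. The tooth coordinates share $o_j=v$. Apart from this, the $o_j$ are independent.

*Distances.* Fix $i$, and let $x,x'$ be conditionally independent copies given $X_i$. W.o.p., $|x|^2$ and $|x'|^2$ are $(1+O(\epsilon_0))d$, and $|x-x'|^2=(1+O(\epsilon_0))2s_id$. Since $x-x'$ is independent of $x+x'$, we also have $\big||x|^2-|x'|^2\big|\le\epsilon_0d\sqrt{s_i}$ w.o.p.

By (6), $\frac12|\Pi x-\Pi x'|^2=(1+O(\epsilon_0))s_i$. Apply Lemma 1 and (3) at each layer. With $\epsilon_1=d^{-1/5}$, we get w.o.p.

$$\tfrac12|U_j(x)-U_j(x')|^2=(1\pm\epsilon_1)\Psi_j(s_i). \tag{9}$$

Now let $t\ne t'$ be teeth and $x''\in\{x,x'\}$. By Lemma 1 and (7), the layer-$\ell$ states of $(x,t)$ and $(x'',t')$ have half squared distance between $e^{-c_1m}$ and $1+o(1)$. So Lemma 2(a) gives, w.o.p.,

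$$|\langle H_t(x),H_{t'}(x'')\rangle|\le\epsilon_1. \tag{10}$$

Put $\delta_j=(U_j(x)-U_j(x'))/\sqrt{2(D_i)_{jj}}$, and define $\tilde\delta_j$ from two further conditionally independent copies. By (5), (9), (10) and polarization, w.o.p.

$$|\delta_j|^2=1-\frac{\Gamma_{jj}}{(D_i)_{jj}}+O(\epsilon_1),\qquad\langle\delta_j,\tilde\delta_j\rangle=O(\epsilon_1),\qquad\langle\delta_j,\delta_{j'}\rangle=O(p^{12}\epsilon_1), \tag{11}$$

where the last bound is for distinct tooth coordinates.

We always have $|\delta_j|^2\le2/s_N\le2e^{3p}$. The exceptional events therefore contribute at most $\exp(O(p)-\Omega(\sqrt d/p))$ to the $L^{2p}$ norms of these quantities. Thus the error bounds in (11) also hold in $L^{2p}$.

*(H1).* By Jensen's inequality, the required norm is at most $\max_j\|\sqrt2\langle o_j,\delta_j\rangle\|_{2p}=O(\sqrt p)$.

*(H2).* The $(j,j')$ entry of $D_i^{-1/2}\Sigma_iD_i^{-1/2}$ is $o_j^\top Ao_{j'}$, where $A=\mathbb E'[\delta_j\delta_{j'}^\top]$ and $\mathbb E'$ averages over the copies only. Given $A$, this entry has mean $\operatorname{tr}A$ if $o_j=o_{j'}$, and mean zero otherwise. It is a Gaussian polynomial of degree two, so by hypercontractivity its centered $L^p$ norm is $O(p\|A\|_F)$. Moreover,
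$$\operatorname{tr}A=\mathbb E'\langle\delta_j,\delta_{j'}\rangle,\qquad\|A\|_F^2=\mathbb E'\big[\langle\delta_j,\tilde\delta_j\rangle\langle\delta_{j'},\tilde\delta_{j'}\rangle\big].$$
By (11) and Jensen's inequality, the error in (H2) is $O(p^{12}\epsilon_1)$. This is at most $\rho^3$ by (4).

*(H3).* At $i=0$, the $j$-th coordinate of $\mu_0$ is $\langle o_j,\mathbb E'U_j\rangle$. By (5) and (9), $|\mathbb E'U_j|^2=\mathbb E'\langle U_j(x),U_j(x')\rangle$ is $O(\epsilon_1)$ in $L^p$. The required norm is thus $O(\sqrt{p\epsilon_1})\le\rho^3$. $\square$

Write $\xi=(\xi',\xi'')\in\mathbb R^n\times\mathbb R^{2T}$. We have $\Psi_j(s_N)\le\Lambda^Le^{-p}$. Lemmas 4 and 5 therefore give an event $\mathcal B$, of $P$-probability at most $e^{-p}$ averaged over the weights, outside which

$$\omega\le2,\qquad|\xi'-\mathbf O^\top h_{\ell-1}(x)|\le\gamma,\qquad|\xi''_t-\langle v,H_t(x)\rangle|\le1/T\ \text{ for every tooth }t. \tag{12}$$

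### B.6. Simulating One Example

A *phase sample* with spacing $a$ is a pair $(\xi',\phi)$ with $\xi'\sim\mathcal N(0,I_n)$. It is *uniform* if $\phi$ is independent and uniform on $[0,1)$. It is *structured*, with unit direction $\theta$, if
$$\phi=t/a\bmod1,\qquad t=\langle\theta,\xi'\rangle+\gamma Z,\qquad Z\sim\mathcal N(0,1).$$
Given the public weights and $\mathbf O$, one *trial* proceeds as follows.

1. Draw $x_0\sim\mathcal P$, a uniform $a\in[a_0,2a_0]$ and a uniform sign $y$. Obtain a phase sample $(\xi',\phi)$ with spacing $a$.
2. Draw $\xi''\sim\mathcal N(0,(1+p^{-12})I_{2T})$, conditioned on the event $\mathcal E$ that $y\xi''_t\ge-1/T$ for every tooth $t$.
3. Run the steering algorithm for the comb $(a,\phi)$ and the target $(\xi',\xi'')$, obtaining $(x,\omega)$.
4. If $f_t(x)=y$ for every tooth $t$, output $(x,y)$ with probability $\min(1,\omega/2)$. Otherwise output nothing.

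**Lemma 6.** *Let $\mathsf m$ be the sub-probability law of the output, given the public weights and $\mathbf O$. For structured samples with a fixed $\theta$, let $\mathsf p$ be the law of $(x,f(x))$ with private neuron $w=\mathbf O\theta$. For uniform samples, let $\mathsf p$ be the law of an input with an independent fair label. There is a number $c_*\in[1/10,1/2]$ such that, in both cases,*
$$\mathbb E\,\|\mathsf m/c_*-\mathsf p\|_1\le e^{-\lambda^2/4}.$$

*Proof.* The probability $\pi_*$ of $\mathcal E$ before conditioning satisfies
$$4^{-T}\le\pi_*\le4^{-T}(1+0.8/T)^{2T}\le5\cdot4^{-T}.$$
Put $c_*=4^{-T}/(2\pi_*)$. Let $K$ be the conditional density of $\phi$ given $(a,\xi')$. It equals $1$ in the uniform case and is at most $2/\gamma$ in the structured case.

Extend $P$ and $Q$ by first drawing $x_0\sim\mathcal P$ and uniform $a,y,\phi$. Steps 1–3 have law $(K\mathbf 1_{\mathcal E}/\pi_*)\,Q$. By Lemma 4, the accepted transcripts have measure
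$$c_*\,\mathbf 1_{\mathcal E}\min(2/\omega,1)\,M\,K\,P.$$
Outside $\mathcal B$, (12) shows that $\mathbf 1_{\mathcal E}\min(2/\omega,1)=1$ whenever $M\ne0$. The expected mass of $\mathcal B$, under either $KP$ or $MKP$, is at most $4^T(2/\gamma)e^{-p}\le e^{-m}$. It therefore suffices to compare $\mathsf p$ with the $(x,y)$-marginal of $MKP$.

Under $P$, the pair $(x,\xi')$ is computed without using $a,y,\phi$ or $g$. Hence $KP$ is a probability law that can be generated in the following order. First generate $(x,\xi')$, with $x$ distributed as in (2) and independent of the weights. Then draw $a$ and $y$ independently. Finally draw $\phi$ from the density $K$.

Inputs that are not good contribute expected mass at most $4^Te^{-\Omega(\sqrt d)}$. In the uniform case, Lemma 3(b) now finishes the proof.

In the structured case, $\phi=t/a\bmod1$, and $(x,t)$ is independent of $(a,y,g)$. The true pre-activation is $t^*=\langle w,h_{\ell-1}(x)\rangle$, which is standard Gaussian when averaged over $\mathbf O$. By (12), $|t-t^*|\le m\gamma$ except with probability $2e^{-m}$. In particular, $|t|\ge\lambda$ has probability $O(e^{-\lambda^2/3})$. By Lemma 3(a), its expected mass after weighting by $M$ has the same order.

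On $|t|<\lambda$, apply Lemma 3(c). It follows that the marginal of $MKP$ is within expected distance $O(e^{-\lambda^2/3})$ of the law of $(x,f_t(x))$.

It remains to replace $t$ by $t^*$. If $x$ is good and $|t-t^*|\le m\gamma$, the two states at layer $\ell$ differ by $O(m\gamma)$. By Lemma 1 and $\Psi(s)\le\Lambda s$, the final states differ w.o.p. by $O(m\gamma(2\Lambda)^{m/2})\le e^{-m}$. The random hyperplane $v^\perp$ separates them with probability at most this distance. $\square$

### B.7. Proof of Theorem 2

A *torus sample* with secret $\mathbf s\in\{\pm1\}^n$ is a pair $(\mathbf a,z)$. Here $\mathbf a$ is uniform on $[0,1)^n$, and $z=\langle\mathbf a,\mathbf s\rangle+e\bmod1$ with $e\sim\mathcal N(0,\gamma^2)$.

*From torus samples to phase samples.* Given a spacing $a$, put $\tau=a\sqrt n\le2/\lambda$. Draw $\xi'$ from $\mathcal N(0,I_n)$ conditioned on $\xi'/\tau\equiv\mathbf a\pmod1$, which is a product of one-dimensional discrete Gaussians. Put $\phi=z+e'\bmod1$, where $e'\sim\mathcal N(0,\gamma^2/a^2-\gamma^2)$.

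For $\theta=\mathbf s/\sqrt n$, we have $\langle\theta,\xi'\rangle/a\equiv\langle\mathbf s,\mathbf a\rangle\pmod1$. By Poisson summation, $\mathcal N(0,\tau^{-2}I_n)\bmod1$ is within $O(ne^{-2\pi^2/\tau^2})\le e^{-\lambda^2}$ of uniform. So $(\xi',\phi)$ is within $e^{-\lambda^2}$ of a structured phase sample. If $z$ is instead independent and uniform, it is equally close to a uniform phase sample.

*Running the distinguisher.* Draw the public weights and $\mathbf O$. Generate each of the at most $S$ examples by repeating trials until one succeeds, allowing $\lceil\lambda^2\rceil$ trials. By Lemma 6, the total simulation error is $Se^{-\Omega(\lambda^2)}\le1/(4S)$.

For every fixed $\mathbf s$, the vector $\mathbf O\theta$ is standard Gaussian and independent of the public weights. Up to this error, torus samples therefore produce the real view, and uniform pairs produce the ideal view. With $O(S^2\log n)$ independent repetitions, we tell the two cases apart with error at most $1/(20n)$, for every $\mathbf s$.

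*Recovering the secret.* To find $\mathbf s_j$, add a fresh uniform number modulo $1$ to both $\mathbf a_j$ and $z$ in each sample. If $\mathbf s_j=1$, the result is again a torus sample. If $\mathbf s_j=-1$, it is a uniform pair. We thus recover $\mathbf s$ with probability at least $0.95$, using $S^{O(1)}$ operations and samples.

*Precision.* We have described the reduction over the reals. Under uniform selection of candidates, all evaluation points are independent of the weights. So the probability that a normalizing norm or a tested output is smaller than $2^{-b}$ in absolute value is at most $2^{\operatorname{poly}(d)-b}$. The actual selections increase probabilities by a factor of at most $B^N=2^{\operatorname{poly}(d)}$.

The other discontinuous operations are reduction modulo $1$, comparison with a uniform variable, and truncation. They act on variables with densities at most $2^{\operatorname{poly}(d)}$. We store the values $V^b$ and $\omega$ by their logarithms. Consequently $S^{O(1)}$ bits of precision change the success probability by $o(1)$. The matrices $D_i$ and the test threshold are hard-wired. The draws from $\mathcal P$ are treated as random coins and fixed by averaging at the end.

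We obtain a circuit of size $S^{O(1)}$ that recovers a uniform $\mathbf s$ with probability at least $0.9$. Lemma 7 completes the proof. $\square$

### B.8. Technical Lemma

**Lemma 7.** *Suppose that a circuit of size $S^{O(1)}$ recovers a uniform $\mathbf s\in\{\pm1\}^n$ from $J\le S^{O(1)}$ torus samples with probability at least $0.9$. Then a circuit of size $S^{O(1)}$ solves $\mathrm{LWE}_\kappa(k)$ with advantage $k^{-2}$.*

*Proof.* Given $\mathbf A\in\mathbb Z_q^{J\times n}$, draw a uniform $\mathbf s$, a uniform $\mathbf U\in[0,1)^{J\times n}$ and $\mathbf e\sim\mathcal N(0,\gamma^2I)$. Run the circuit on $\tilde{\mathbf A}=(\mathbf A+\mathbf U)/q$ and $\tilde{\mathbf A}\mathbf s+\mathbf e\bmod1$. Accept if it returns $\mathbf s$. A uniform $\mathbf A$ is accepted with probability at least $0.9$.

Now let $\mathbf A=\mathbf B\mathbf C+\mathbf F\bmod q$, where $\mathbf B\in\mathbb Z_q^{J\times k}$ is uniform and $\mathbf C,\mathbf F$ have independent entries from $\chi$. With probability $1-o(1)$, all entries of $\mathbf C$ and $\mathbf F$ have absolute value at most $k^2$.

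Deleting the term $(\mathbf F+\mathbf U)\mathbf s/q$ from the second input shifts the mean of $\mathbf e$. This changes the input distribution by at most $Jn(k^2+1)/(q\gamma)=o(1)$, since $q\ge\gamma^{-2}$.

After the deletion, the input depends on $\mathbf s$ only through $\mathbf C\mathbf s$, which takes at most $(2nk^2+1)^k\le k^{4k}$ values. So the circuit succeeds with probability at most $k^{4k}2^{-n}+o(1)=o(1)$.

The columns of $\mathbf B\mathbf C+\mathbf F$ are LWE instances with independent secrets. A hybrid argument over the $n$ columns gives advantage at least $0.8/n\ge k^{-2}$. $\square$

## C. Proof of Theorem 1

*Statement (1).* Enlarging $I$ only removes information, so assume that $I$ is one neuron. Choose $c$ smaller than both $\delta$ and the constant $c$ of Theorem 2. Choose $C$ at least $2/c$ and at least the constant $C$ of Theorem 2.

Then $S=\exp(m^c)\ge d^{\log d}$, and $S^{O(1)}\le2^{k^\delta}$ because $k\ge m$. By Theorem 2, a distinguisher of size $S$ and advantage $1/S$ would contradict Assumption 1. A predictor yields a distinguisher by holding out one example and checking the prediction. In the ideal view this check succeeds with probability exactly $1/2$, which proves the bound on $R_{\mathcal A}(I)$.

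*Statement (2).* The attacker can compute $h=h_{\ell-1}(x)$. We first show that a linear function of $h$ correlates with the label. Put
$$u=d^{-(m+1)/2}\,W_\ell^\top\cdots W_L^\top v,$$
so that $\mathbb E\langle u,h\rangle^2=1$ and $\mathbb E|u|^2=d$.

Given $h$, the vectors $z_j=W_jh_{j-1}$ for $j\ge\ell$ and the number $F=\langle v,h_L\rangle$ are independent standard Gaussians. Given these as well, $W_\ell,\dots,W_L,v$ are independent, with means $z_jh_{j-1}^\top$ and $Fh_L$. Hence
$$\mathbb E\big[f(x)\langle u,h\rangle\big]=\mathbb E|F|\prod_{j=\ell}^L\mathbb E\frac{\langle\sigma(z_j),z_j\rangle}{\sqrt d\,|\sigma(z_j)|}\ge\sqrt{2/\pi}\;c_\sigma^{(m+1)/2}=:\varepsilon,$$
where $c_\sigma=(\mathbb E[Z\sigma(Z)]/\|\sigma\|_\infty)^2\in(0,1)$. It follows that $\mathbb E(f(x)-\varepsilon\langle u,h\rangle)^2\le1-\varepsilon^2$.

Now use the Vovk–Azoury–Warmuth forecaster. On any $J$ examples with unit feature vectors and labels $\pm1$, its total squared loss exceeds that of any linear predictor $u'$ by at most $|u'|^2+d\ln(1+J/d)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Take $u'=\varepsilon u$ and $J=O(d\varepsilon^{-4})$ large enough that the expected excess is at most $J\varepsilon^2/2$.

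Present the test input at a uniformly random round, using the attack set for the earlier rounds. Clip the prediction to obtain $\hat y\in[-1,1]$. Then $\mathbb E(f(x)-\hat y)^2\le1-\varepsilon^2/2$, so $\mathbb E[f(x)\hat y]\ge\varepsilon^2/4$. Output a random sign with mean $\hat y$. It is correct with probability at least
$$\frac12+\frac{\varepsilon^2}8\ge\frac12+\frac{c_\sigma^{\,m+1}}{13}.\qquad\square$$
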